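# NONPARAMETRIC CLUSTERING AT THE CHERNOFF EXPONENT AND THE EXACT FIRST-ORDER COST OF UNKNOWN DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider clustering data sequences drawn from unknown continuous distributions. For distributions at Kolmogorov-Smirnov (KS) distance more than $D_{KS}$, Wang et al. proved the error exponent $D_{KS}^2/8$. We replace it by an exponent adapted to the actual distributions. A polynomial-time algorithm, with a finite-sample error bound, at least doubles the earlier exponent on every instance. As the smallest cluster size $m$ grows, its exponent tends to the Chernoff information, which is optimal even for known distributions. Under a moment condition, a refinement falls short of the Chernoff information by at most an explicit term of order $1/m$. When the closest pair of distributions is unique, a converse shows that the constant in this term is sharp. An unknown number of clusters is also treated.

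*Index Terms*— Clustering, error exponent, Chernoff information, Kolmogorov-Smirnov distance, universal hypothesis testing.

## 1. INTRODUCTION

We observe $M$ sequences of length $n$, each sampled from one of $K$ unknown continuous distributions, and must decide which sequences share a distribution. This paper asks how fast the probability of error can decay on a given instance, and how much of that rate is lost because the distributions are unknown.

Wang, Bucci, Liang, Chen and Varshney [1] showed that a KS-based K-means algorithm has exponent at least $D_{KS}^2/8$, whether or not $K$ is known. Composite clusters were treated in [2], with the same exponent in the present model. The separation condition was relaxed in [3] using single linkage. These bounds depend on the distributions only through separation parameters.

Comparisons with an observer who knows the distributions are available in related problems. For outlier testing on finite alphabets, Li, Nitinawarat and Veeravalli [4] showed that the generalized likelihood test approaches that observer's exponent as $M\to\infty$. Dreveton et al. [5] showed that the Chernoff information governs the misclassified fraction in parametric mixtures.

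Our contributions are the following. Let $C$ and $d_{TV}$ be the smallest Chernoff information and the smallest total variation distance between two of the distributions, so that $d_{TV}>D_{KS}$. Theorem 3.1 gives an exponent that is at least $d_{TV}^2/4$ for all cluster sizes and tends to $C$ as the clusters grow, with no regularity assumption. Theorem 3.2 finds the next term. If the closest pair $p,q$ has cluster sizes $m_1,m_2$, the best exponent in a local minimax sense is

$$C-\frac{\lambda(1-\lambda)}{2}\left(\frac{\chi^2(g\|p)}{m_1}+\frac{\chi^2(g\|q)}{m_2}\right)+o(1/m),$$

where $g\propto p^{1-\lambda}q^\lambda$ is the tilted distribution that attains $C$. Theorem 4.1 removes the knowledge of $K$. We do not determine the exact optimum for a fixed small $m$.

Several ingredients come from earlier work. Our pairwise statistic combines Gutman's weighted Jensen-Shannon divergence [6] with the penalized slicing of Jiang, Ye and Liu [7]. The refinement adapts the competitive minimax rule of Feder and Merhav [8]. Chi-square divergences of the tilted distribution also appear in the sensitivity analysis of mismatched tests [9].

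## 2. SYSTEM MODEL

### 2.1. Clustering Problem

An instance $P=(z,p_1,\dots,p_K)$ consists of labels $z_1,\dots,z_M$ and distinct continuous distributions on $\mathbb R$, where $M>K\ge2$. The sequences are independent, and $\mathbf x_i$ contains $n$ i.i.d. samples from $p_{z_i}$. Its empirical distribution is $Q_i$. Cluster $V_k=\{i:z_i=k\}$ has size $m_k\ge1$. Put $m=\min_km_k$ and $N_k=\lceil m_k/2\rceil$. As in [1], $D_{KS}>0$ is a strict lower bound on the pairwise KS distances.

Let $P_e$ be the probability that the output differs from the partition $\{V_k\}$. The exponent of an algorithm on a fixed instance is $E(P)=\liminf_n-\frac1n\log P_e$.

We identify distributions with their densities under a common dominating measure, and write $\|\cdot\|$ for the $L^2$ norm. Define

$$C_s(p,q)=-\log\int p^{1-s}q^s,\qquad C(p,q)=\sup_{0<s<1}C_s(p,q),\qquad C(P)=\min_{k\ne l}C(p_k,p_l).$$

A pair attaining the minimum is called *closest*. By Chernoff's theorem [10], $C(p,q)$ is the best exponent of the larger error probability in testing $p$ against $q$. So if one sequence may belong to either cluster of a closest pair, no algorithm exceeds $C(P)$ in both cases, even if it knows the distributions.

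### 2.2. Preliminaries of Chernoff Information

The function $s\mapsto C_s$ is concave and nonnegative. Hence

$$2\min(s,1-s)\,C_{1/2}\le C_s\le2\max(s,1-s)\,C_{1/2}.\tag{1}$$

With $\rho=\int\sqrt{pq}$, we have $C_{1/2}\ge\frac12\|\sqrt p-\sqrt q\|^2$ and $1-\rho^2\ge d_{TV}^2(p,q)$. For the relative entropy $D$, Jensen's inequality gives

$$(1-s)D(Q\|p)+sD(Q\|r)\ge C_s(p,r).\tag{2}$$

For an integer $w\ge1$, define

$$\Gamma_{w,s}(p,q)=\inf_r\{C_s(p,r)+wC_s(q,r)\},\qquad\Gamma_w=\sup_{0<s<1}\Gamma_{w,s},\qquad\Gamma(P)=\min_{k\ne l}\Gamma_{N_l}(p_k,p_l).$$

Hölder's inequality gives $|\int(p^{1-s}-\bar p^{1-s})r^s|\le(\int|p-\bar p|)^{1-s}$. Thus $e^{-C_s}$ and $e^{-\Gamma_{w,s}}$ are uniformly continuous in total variation, and $C$ and $\Gamma_w$ are lower semicontinuous.

For a partition $\mathcal I$ of $\mathbb R$ into $|\mathcal I|$ intervals of positive length, let $p^{\mathcal I}$ be the vector of cell probabilities. In the analysis, a probability vector $\alpha$ is identified with the distribution $\sum_I\alpha(I)\mu(\cdot\mid I)$, where $\mu$ is the average of $p_1,\dots,p_K$ and a Gaussian. This identification preserves $C_s$ and, by data processing, $\Gamma_{w,s}$. Along nested partitions whose cut points become dense, $p_k^{\mathcal I}\to p_k$ in total variation by martingale convergence.

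**Lemma 2.1.** *For all $p,q$,*

$$\frac{w\,d_{TV}^2(p,q)}{2(w+1)}\le\frac12\log\frac{1+w}{1+w\rho^2}\le\Gamma_w(p,q)\le1+\log(1+w).\tag{3}$$

*As $w\to\infty$, $\Gamma_{w,s}\uparrow C_s$ and $\Gamma_w\uparrow C$.*

*Proof.* Given $r$, write $(\int\sqrt{qr})^2=1-y$. Decompose $\sqrt p$ and $\sqrt r$ along $\sqrt q$ and apply Cauchy-Schwarz:

$$\Big(\int\sqrt{pr}\Big)^2\le\Big(\rho\sqrt{1-y}+\sqrt{(1-\rho^2)y}\Big)^2\le\Big(\rho^2+\frac{1-\rho^2}{w+1}\Big)(1+wy).$$

Since $(1+wy)(1-y)^w\le1$, we get $e^{-2\Gamma_{w,1/2}}\le1-\frac w{w+1}(1-\rho^2)$. Both lower bounds follow. The choice $r=(p+wq)/(1+w)$ gives the upper bound.

The choice $r=q$ gives $\Gamma_{w,s}\le C_s$. If $\Gamma_{w,s}$ stays bounded, then near-minimizers $r$ tend to $q$ in total variation by (1). The limit then follows from continuity. ∎

Set $\gamma=2\log(n+1)+3$ and $\tilde p^{\mathcal I}(I)=(np(I)+2)/(n+2|\mathcal I|)$. The next lemma controls all partitions at once.

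**Lemma 2.2.** *There are independent variables $Z_i\ge-\gamma$ with $\mathbb Ee^{Z_i}\le1$ such that, for every $\mathcal I$,*

$$nD(Q_i^{\mathcal I}\|\tilde p_{z_i}^{\mathcal I})\le Z_i+\gamma|\mathcal I|.$$

*Proof.* Apply the c.d.f. of $p=p_{z_i}$ to make the samples uniform. A *pattern* of length $L$ consists of integers $0=a_0\le\dots\le a_L=n$ and counts $n_1+\dots+n_L=n$. It *occurs* if the samples can be split into groups of sizes $n_j$, with group $j$ in $[a_{j-1}/n,(a_j+1)/n]$. Let $v_j$ be the length of that interval, and give the pattern the weight $\prod_j(n_j/(nv_j))^{n_j}$.

A pattern occurs with probability at most $\binom n{n_1,\dots,n_L}\prod_jv_j^{n_j}$, which is at most the reciprocal of its weight. Define $e^{Z_i}$ as the sum, over all occurring patterns, of $e^{(2-\gamma)L}$ times the weight. There are at most $(n+1)^{2L}$ patterns of length $L$, so $\mathbb Ee^{Z_i}\le\sum_{L\ge1}e^{-L}<1$.

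Given $\mathcal I$ with $L$ cells and transformed cut points $u_j$, take $a_j=\lfloor nu_j\rfloor$ and the observed cell counts. This pattern occurs, and $v_j\le p(I_j)+2/n=(1+2L/n)\tilde p^{\mathcal I}(I_j)$. Hence $\exp(nD(Q_i^{\mathcal I}\|\tilde p^{\mathcal I}))$ is at most $e^{2L}$ times its weight, which proves the inequality. The case $L=1$ gives $Z_i\ge-\gamma$. ∎

If $p\ne q$ are mutually absolutely continuous, $C_s(p,q)$ has a unique maximizer $\lambda\in(0,1)$. We call such a pair *regular* if $\int p^{1-s}q^s<\infty$ on an open interval containing $[2\lambda-1,2\lambda]$. It suffices that $\chi^2(p\|q)$ and $\chi^2(q\|p)$ be finite. For a regular pair, put

$$g=e^{C(p,q)}p^{1-\lambda}q^\lambda,\qquad a=(g-p)/\sqrt p,\qquad b=(g-q)/\sqrt q,$$

with $a=b=0$ outside the common support. Then $\|a\|^2=\chi^2(g\|p)$ and $\|b\|^2=\chi^2(g\|q)$.

**Lemma 2.3.** *Let $(p,q)$ be regular. For arbitrary distributions $p',q'$, put $u=\sqrt{p'}-\sqrt p$, $v=\sqrt{q'}-\sqrt q$, $\epsilon=\|u\|+\|v\|$ and $\ell=2(1-\lambda)\langle a,u\rangle+2\lambda\langle b,v\rangle$. As $\epsilon\to0$ and $s\to\lambda$,*

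$$C_s(p',q')=C_s(p,q)-\ell+o(\epsilon),\qquad C(p',q')=C(p,q)-\ell+o(\epsilon),\tag{4}$$

$$|\langle a,u\rangle|\le\|a\|\sqrt{\frac{C_\lambda(p,p')}{2\lambda(1-\lambda)}}+o(\epsilon).\tag{5}$$

*The bound (5) also holds for $b,v,q,q'$. Moreover, $\Gamma_w(p,q)\ge C(p,q)-O(1/w)$.*

*Proof.* Let $h=|u|+|v|$, $x=\min(\sqrt p,\sqrt q)$ and $y=\max(\sqrt p,\sqrt q)$. Put $H=y+\sup_sp^{1-s}q^s/x$, with $s$ in a small neighborhood of $\lambda$, and $H=0$ where $y=0$. Regularity gives $H\in L^2$. We claim that

$$|p'^{1-s}q'^s-p^{1-s}q^s|\le4(Hh+h^2).\tag{6}$$

If $h\ge y$, both terms are at most $4h^2$. If $h\le x$, their ratio lies between $(1-h/x)^2$ and $(1+h/x)^2$. If $x<h<y$, write $p^{1-s}q^s=x^\nu y^{2-\nu}$. Both terms are then at most $4h\cdot h^{\nu-1}y^{2-\nu}$. The last factor is monotone in $h$ and is at most $H$ at $h=x$ and at $h=y$. This proves (6).

Let $\Omega=\{h>\sqrt\epsilon\,x\}$. Then $\int_\Omega x^2\le\epsilon$, so $\|H1_\Omega\|\to0$ by absolute continuity. Expand $p'^{1-s}q'^s$ to first order in $(u,v)$. Outside $\Omega$, the remainder is $O(\sqrt\epsilon\,Hh)$ by Taylor's theorem. On $\Omega$, it is $O(Hh+h^2)$ by (6). Its integral is therefore $o(\epsilon)$. With $g_s\propto p^{1-s}q^s$,

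$$e^{C_s(p,q)-C_s(p',q')}=1+2(1-s)\langle g_s/\sqrt p,u\rangle+2s\langle g_s/\sqrt q,v\rangle+o(\epsilon).$$

Dominated convergence gives $g_s/\sqrt p\to g/\sqrt p$ in $L^2$, and $\langle\sqrt p,u\rangle=-\|u\|^2/2$. The same holds for $q$, so the first part of (4) follows. By concavity and pointwise convergence, the maximizer of $C_s(p',q')$ tends to $\lambda$. Evaluating the first part at that maximizer and at $\lambda$ gives the second.

Next, $C_\lambda(p,p')\ge\int[(1-\lambda)p+\lambda p'-p^{1-\lambda}p'^\lambda]$. The integrand is nonnegative, and outside $\Omega$ it equals $(2\lambda(1-\lambda)+O(\sqrt\epsilon))u^2$. Since $\|a1_\Omega\|\to0$, Cauchy-Schwarz gives (5).

Finally, (4) and $C_\lambda\ge0$ give $C_\lambda(p,q')\ge C(p,q)-c_1\|v\|$ for all $q'$. By (1), $C_\lambda(q,q')\ge c_2\|v\|^2$ with $c_2>0$. Minimizing over $\|v\|$ proves the last claim. ∎

## 3. KNOWN NUMBER OF CLUSTERS

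Among $N$ sequences from one distribution, the most typical one carries at most $1/N$ of their total deviation. It can therefore be given weight up to $N$ when used as a center. For probability vectors, let

$$J_w(\alpha,\beta)=\min_r\{D(\alpha\|r)+wD(\beta\|r)\},$$

where the minimizer is $(\alpha+w\beta)/(1+w)$. For $i\ne j$ and $1\le N\le M$, put $\sigma_N=\log(2eM/N)$ and

$$d_N(i,j)=\max_{1\le w\le N}\max_{\mathcal I}\big\{nJ_w(Q_i^{\mathcal I},Q_j^{\mathcal I})-(w+1)\gamma|\mathcal I|-w\sigma_N\big\}.$$

Let $A_{N,\tau}(j)=\{j\}\cup\{i\ne j:d_N(i,j)\le\tau\}$. Call this set *$\tau$-isolated* if it contains $A_{N,\tau}(j')$ for at least $N$ indices $j'$.

**Algorithm 1** Isolated sets at level $\tau$

> **Input:** the sequences and $\tau$.
> Scan all $\tau$-isolated sets in order of increasing size.
> Keep a set if it is disjoint from those already kept.
> **Return** the kept sets.

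**Algorithm 2** Clustering given $K$

> **Input:** the sequences and $K$.
> Run Algorithm 1 at $\tau=-\infty$ and at every value $\tau=d_N(i,j)$.
> Among the outputs that are partitions into $K$ sets, select the one with the largest $\tau$.
> **Return** it, or any partition into $K$ nonempty sets if there is none.

The statistic $d_N$ depends only on ranks. Its objective is additive over cells, so dynamic programming maximizes over $\mathcal I$ in $O(n^2)$ operations. Algorithm 2 thus takes a number of operations polynomial in $n$ and $M$.

**Theorem 3.1.** *For every $n$ and every instance, Algorithm 2 satisfies $P_e\le2Me^{-\Lambda}$, where*

$$\Lambda=\min_{k\ne l}\ \sup_{\mathcal I,\ w\le N_l}\big\{n\Gamma_w(\tilde p_k^{\mathcal I},\tilde p_l^{\mathcal I})-(w+1)\gamma|\mathcal I|-w\sigma_{N_l}\big\}.$$

*In particular, $P_e\le4e^{15}M^2(n+1)^8e^{-nD_{KS}^2/4}$. With $N=\lceil m/2\rceil$,*

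$$E(P)\ge\Gamma(P)\ge\frac N{2(N+1)}\,d_{TV}^2.$$

*For fixed distributions, $\Gamma(P)\to C(P)$ as $m\to\infty$.*

*Proof.* Let $S$ be the maximum of $Z_i+\sum_{j\in G}(Z_j-\sigma_{|G|})$ over indices $i$ and possibly empty sets $G\not\ni i$. By independence,

$$\mathbb Ee^S\le M\Big(1+\sum_{N\ge1}\binom MNe^{-N\sigma_N}\Big)\le2M.\tag{7}$$

Suppose that $N$ indices other than $i$ have $Z$-values at least $Z_j$. Considering the two signs of $Z_j-\sigma_N$ gives

$$Z_i+w(Z_j-\sigma_N)\le S\qquad(1\le w\le N).\tag{8}$$

If also $z_i=z_j$, take $r=\tilde p_{z_i}^{\mathcal I}$ in $J_w$. Lemma 2.2 and (8) then give $d_N(i,j)\le S$.

*For $\tau\ge S$, every $\tau$-isolated set $A$ contains a whole cluster.* Let $G$ consist of $N$ indices $j'$ with $A_{N,\tau}(j')\subseteq A$, and let $j\in G$ have the smallest $Z$-value. A member $i$ of the cluster of $j$ either lies in $G\subseteq A$, or satisfies (8) and hence lies in $A_{N,\tau}(j)\subseteq A$.

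Let $G_l$ consist of the $N_l$ members of $V_l$ with the smallest $Z$-values, and put

$$\Delta=\min\{d_{N_l}(i,j):1\le l\le K,\ j\in G_l,\ i\notin V_l\}.$$

*For $S\le\tau<\Delta$, Algorithm 1 is correct.* For every $j\in G_l$ we have $A_{N_l,\tau}(j)\subseteq V_l$. If $j$ has the smallest $Z$-value in $V_l$, equality holds by (8), because $m_l-1\ge N_l$ whenever $m_l\ge2$. So every cluster is $\tau$-isolated. Any other isolated set strictly contains a cluster and is scanned after it. By induction, exactly the clusters are kept.

*If $S<\Delta$, Algorithm 2 is correct.* The largest tested level not exceeding $S$ produces the same sets as $\tau=S$, so that run is correct. At any larger tested level, $K$ disjoint isolated sets each contain a cluster and must be the clusters.

It remains to bound $\Delta$. For $i\in V_k$, $j\in G_l$, $k\ne l$ and $w\le N_l$, Lemma 2.2 and (2) give

$$(1-s)[Z_i+w(Z_j-\sigma_{N_l})]+s\,d_{N_l}(i,j)\ge n\Gamma_{w,s}(\tilde p_k^{\mathcal I},\tilde p_l^{\mathcal I})-(w+1)\gamma|\mathcal I|-w\sigma_{N_l}.\tag{9}$$

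At least $m_l-N_l+1\ge N_l$ members of $V_l$ have $Z$-value at least $Z_j$, so (8) applies. Hence $\max(S,\Delta)\ge\Lambda$. An error therefore requires $S\ge\Lambda$, and (7) gives the first bound.

For the KS bound, take $w=1$ and one cut point at which the two c.d.f.s differ by more than $D_{KS}$. By (3), $n\Gamma_1\ge\frac n4(\frac n{n+4})^2D_{KS}^2\ge nD_{KS}^2/4-2$. For the exponent, take $w=N_l$, let $n\to\infty$, and then refine $\mathcal I$, using lower semicontinuity. Lemma 2.1 gives the remaining claims. ∎

To obtain the sharp $1/m$ term, we rescore a short list of partitions. Fix nested partitions $\mathcal I_n$ whose cut points become dense, with $2\le L_n=|\mathcal I_n|=o(n/\log n)$. Let $\mathcal G_n$ be the set of probability vectors on $\mathcal I_n$ whose entries are multiples of $L_n^{-2}$. This grid does not depend on $M$ and may grow arbitrarily slowly. For a candidate $P'=(z',r_1,\dots,r_K)$, define

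$$t(P')=\sum_iD(Q_i^{\mathcal I_n}\|r_{z'_i}),\qquad R(P')=\min\{\theta C(P'),\Gamma(P')\},\qquad\theta=1-(M+1)^{-1/2}.$$

**Algorithm 3** Refined clustering given $K$

> **Input:** the sequences and $K$.
> Start a list with the output of Algorithm 2.
> For each $i$, run Algorithm 2 without $\mathbf x_i$, and list the $K$ ways of adding $i$ to a cluster.
> Minimize $t(P')-R(P')$ over listed $z'$ and $r_1,\dots,r_K\in\mathcal G_n$.
> **Return** the partition of a minimizer.

**Theorem 3.2.**

(a) *On every instance, Algorithm 3 has $E(P)\ge R(P)\ge d_{TV}^2/4$.*

*Now fix the distributions, suppose every closest pair is regular, and let $m\to\infty$ with $M=o(m^2)$. Put*

$$\kappa=\max_{(k,l)\text{ closest}}\frac{\lambda_{kl}(1-\lambda_{kl})}2\left(\frac{\chi^2(g_{kl}\|p_k)}{m_k}+\frac{\chi^2(g_{kl}\|p_l)}{m_l}\right),$$

*where $\lambda_{kl}$ and $g_{kl}$ are the $\lambda$ and $g$ of the pair $(p_k,p_l)$.*

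(b) *Algorithm 3 has $C(P)-E(P)\le\kappa+o(1/m)$.*

(c) *Suppose the closest pair is unique. There is an instance $P'$, obtained by relabeling one sequence and multiplying two densities by factors tending uniformly to $1$, such that every algorithm has*

$$\max\{C(P)-E(P),\ C(P')-E(P')\}\ge\kappa-o(1/m).$$

*For Algorithm 3, this maximum equals $\kappa+o(1/m)$.*

A converse must involve more than one instance, since an algorithm with a fixed output never errs on instances with that partition.

*Proof of (a).* Round each entry of $(1-1/L_n)p_k^{\mathcal I_n}$ up to a multiple of $L_n^{-2}$ and place the leftover mass arbitrarily. With the true labels, this gives a grid candidate $P_n$ whose distributions tend to the $p_k$ in total variation. Hence $\liminf R(P_n)\ge R(P)$. The method of types gives

$$\Pr(t(P_n)\ge x)\le(n+1)^{ML_n}(1-1/L_n)^{-nM}e^{-nx}=e^{-nx+o(n)}.\tag{10}$$

We claim that any two candidates $P',P''$ with different partitions satisfy

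$$\max\{t(P'),t(P'')\}\ge\max\{\Gamma(P'),\Gamma(P'')\}.\tag{11}$$

In each cluster $V$ of $P'$, take the $N=\lceil|V|/2\rceil$ members contributing least to $t(P')$. Among them, let $j_V$ contribute least to $t(P'')$. In each of the two sums, $N$ times the term of $j_V$ is at most the total over $V$.

For some $V$, the $P''$-cluster of $j_V$ contains an index $i\notin V$. Otherwise the $K$ clusters of $P''$ would lie in distinct clusters of $P'$, and the partitions would agree. Apply (2) to $i$ with weight $1$ and to $j_V$ with weight $N$, and take the supremum over $s$. This bounds the left side of (11) below by $\Gamma(P')$. Symmetry proves the claim.

If the true partition is listed but a wrong candidate $P'$ is selected, then

$$t(P')-R(P')\le t(P_n)-R(P_n).\tag{12}$$

By (11), the two sides cannot both be negative. So $t(P_n)\ge R(P_n)$, an event with exponent at least $R(P)$ by (10). The list misses the true partition with exponent at least $\Gamma(P)$ by Theorem 3.1. Finally, Lemma 2.1 gives $C(P)\ge d_{TV}^2/2$ and $\Gamma(P)\ge d_{TV}^2/4$, and $\theta\ge1/2$.

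*Proof of (b).* Write $C=C(P)$. For a closest pair, let $s_{kl}=\lambda_{kl}$. For any other pair, choose $s_{kl}$ with $C_{s_{kl}}(p_k,p_l)>C$. Let $\mathcal S$ consist of these numbers and $1/2$. Lemmas 2.1 and 2.3 give $\Gamma(P)\ge C-O(1/m)$. Since $M=o(m^2)$, we have $R(P)=\theta C$ for large $m$.

*Step 1: for large $m$, the list misses the true partition with exponent at least $C$.* For each pair and $s=s_{kl}$, fix $w$ and $\mathcal I$, independent of the cluster sizes, such that

$$\Gamma_{w,s}(p_k^{\mathcal I},p_l^{\mathcal I})>C-(1-s)C/4.$$

Fix the cluster sizes with $m>10w$ for all these $w$, and let $n\to\infty$. With probability at least $1-e^{-nC}$, we have $\sum_iZ_i\le nC$. On this event, remove the index with the largest $Z_i$. Since all $Z_i\ge-\gamma$, the reduced problem satisfies

$$S\le nC+o(n),\qquad Z_i\le nC/2+o(n),\qquad wZ_j\le nC/5+o(n)\quad(j\in G_l).$$

Then (9) gives $d_{N_l}(i,j)\ge nC(1+\frac{1-s}{20s})-o(n)>S$ for large $n$. Algorithm 2 is correct on the reduced problem, so the true partition is listed.

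*Step 2: reduction to a deterministic bound.* For $P'=(z',r_1,\dots,r_K)$, put $C_s(P,P')=\sum_iC_s(p_{z_i},r_{z'_i})$ and

$$T(P')=\max_{s\in\mathcal S}\{C_s(P,P')+s(R(P)-R(P'))\}.$$

By (2), the event (12) implies $t(P_n)\ge C_s(P_n,P')+s(R(P_n)-R(P'))$ for every $s$. For fixed $M$, $R$ is bounded by (3), and $e^{-C_s(P_n,P')}-e^{-C_s(P,P')}\to0$ uniformly in $P'$. Step 1 and (10) therefore give

$$E(P)\ge\min\{C,\inf_{P'}T(P')\},$$

where $P'$ ranges over all wrong partitions into $K$ sets and all distributions.

*Step 3: only one sequence can move.* Let $m\to\infty$ and take any such $P'$ with $T(P')\le C$. By (3) and the choice $s=1/2$, we have $C_{1/2}(P,P')\le C+1+\log M=o(m)$. Each $p_k$ is thus within $o(1)$ of some $r_l$ in total variation. After relabeling, $r_k\to p_k$ for all $k$.

By (4), $R(P')\le C+o(1)$, so $C_s(P,P')\le C+o(1)$ for all $s\in\mathcal S$. By (1), every pair satisfies $2C_{1/2}(p_k,p_l)>C$. For a closest pair this uses $0<\lambda_{kl}<1$. Hence exactly one sequence is relabeled, say from $k$ to $l$. The choice $s=s_{kl}$ shows that $(k,l)$ is closest.

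*Step 4: the constant.* Apply Lemma 2.3 to $(p,q,p',q')=(p_k,p_l,r_k,r_l)$. Define $x,y\ge0$ by $C_\lambda(p,p')=2\lambda(1-\lambda)x^2$ and $C_\lambda(q,q')=2\lambda(1-\lambda)y^2$. By (1), $\epsilon=O(x+y)$. Using $\theta\to1$, (4) and (5),

$$\begin{aligned}T(P')&\ge(m_k-1)C_\lambda(p,p')+m_lC_\lambda(q,q')+C_\lambda(p,q')+\lambda\theta\,(C-C(p',q'))\\
&=C+2\lambda(1-\lambda)\big[(m_k-1)x^2+m_ly^2+\langle a,u\rangle-\langle b,v\rangle\big]+o(\epsilon)\\
&\ge C+2\lambda(1-\lambda)\big[(m_k-1)x^2-(\|a\|+o(1))x+m_ly^2-(\|b\|+o(1))y\big].\end{aligned}$$

Completing the two squares gives $T(P')\ge C-\kappa-o(1/m)$.

*Proof of (c).* Let $(p,q)=(p_k,p_l)$ be the closest pair. Let $f_p$ be $\min(g/p,\sqrt m)$ centered under $p$, and define $f_q$ in the same way. Form $P'$ by moving one sequence from cluster $k$ to cluster $l$ and replacing $p,q$ by

$$p'=p(1-f_p/m_k),\qquad q'=q(1+f_q/m_l).$$

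Both factors tend uniformly to $1$. In $L^2$,

$$u=-\frac a{2m_k}+o(1/m),\qquad v=\frac b{2m_l}+o(1/m).$$

Taylor's theorem gives $C_s(p,p')=(2s(1-s)+o(1))\|u\|^2$ uniformly in $s$, and likewise for $q$. The closest pair is unique, so $C(P')=C(p',q')$ for large $m$.

The concave function $\phi(s)=C_s(P,P')+s(C(P)-C(P'))$ converges pointwise to $C_s(p,q)$. Its maximizer $s^*$ therefore tends to $\lambda$. By (4),

$$\begin{aligned}\phi(s^*)&\le C(P)+2\lambda(1-\lambda)\big[m_k\|u\|^2+m_l\|v\|^2+\langle a,u\rangle-\langle b,v\rangle\big]+o(1/m)\\&=C(P)-\kappa+o(1/m).\end{aligned}$$

View $P$ and $P'$ as the laws on $\mathbb R^M$ of one sample from each sequence, and let $W\propto P^{1-s^*}P'^{s^*}$. The equation $\phi'(s^*)=0$ gives

$$D(W\|P)=\phi(s^*),\qquad D(W\|P')=\phi(s^*)-C(P)+C(P').$$

Let $\mathcal E$ be the event that a given algorithm does not output the partition of $P$. By data processing, $W^n(\mathcal E)\log(1/P^n(\mathcal E))\le nD(W\|P)+\log2$. So if $E(P)>D(W\|P)$, the algorithm outputs that partition with $W^n$-probability tending to $1$. The same holds for $P'$. The two partitions differ, so $E(P)\le D(W\|P)$ or $E(P')\le D(W\|P')$. This proves the lower bound.

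Passing from $(p,q)$ to $(p',q')$ changes $H$ and $\min(p,q)$ by bounded factors. It changes $\lambda$ by $o(1)$, and $a,b$ by $o(1)$ in $L^2$. Lemma 2.3 therefore holds around $(p',q')$ with remainders uniform in $m$, and the strict inequalities in Steps 1 and 3 persist. The proof of (b) thus applies to $P'$ as well, which gives the last statement. ∎

## 4. UNKNOWN NUMBER OF CLUSTERS

Algorithm 1 does not use $K$, so it can be run at a preset level. Alternatively, a lower bound $2N\le m$ on the cluster sizes lets us estimate $K$ without knowing any separation.

**Algorithm 4** Clustering with unknown $K$

> **Input:** the sequences and $N$. Set $\delta=N^{-1/4}$.
> Call a sequence dense if at least $N$ sequences lie within KS distance $2\delta$ of it.
> Join two dense sequences if their KS distance is at most $6\delta$.
> Let $\hat K$ be the number of connected components.
> **Return** the output of Algorithm 3 with $\hat K$ clusters, or a single cluster if $\hat K\notin\{2,\dots,M-1\}$.

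**Theorem 4.1.**

(a) *If $\tau<\Lambda$, Algorithm 1 has $P_e\le2Me^{-\tau}$. Thus $\tau=n\eta$ gives exponent at least $\eta$ whenever $\Gamma(P)>\eta$. In particular, knowing only $D_{KS}$ gives exponent at least $D_{KS}^2/4$.*

(b) *If $2N\le m$ and $12\delta\le D_{KS}$, then $\Pr(\hat K\ne K)\le3^Me^{-2n\sqrt N}$. Consequently, Theorem 3.2(b) holds for Algorithm 4 whenever $N\le m/2$ and $N\to\infty$.*

*Proof.* If $S\le\tau<\Lambda$, then $\Delta\ge\Lambda>\tau$, and Algorithm 1 is correct. Part (a) follows from (7) and $\Gamma(P)>D_{KS}^2/4$.

For (b), call $i$ bad if $d_{KS}(Q_i,p_{z_i})>\delta$. The Dvoretzky-Kiefer-Wolfowitz-Massart inequality [11] bounds the probability of this by $2e^{-2n\delta^2}$. The probability of at least $N$ bad indices is at most $\binom MN2^Ne^{-2n\sqrt N}\le3^Me^{-2n\sqrt N}$.

Suppose fewer than $N$ indices are bad. Every cluster then has more than $N$ good members, all of them dense. Every dense sequence has a good sequence within $2\delta$, so it lies within $3\delta$ of some $p_k$. The $p_k$ are more than $12\delta$ apart, so two dense sequences are joined exactly when they are near the same $p_k$. Hence $\hat K=K$. As $N\to\infty$, eventually $12\delta\le D_{KS}$ and $2\sqrt N>C(P)$. ∎

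## 5. NUMERICAL RESULT

Table 1 evaluates the bounds on the two Gaussian examples of [1]. Each has five clusters of three sequences. Adjacent distributions either have unit variance and means one apart, giving $\rho^2=e^{-1/4}$, or have standard deviations in ratio two, giving $\rho^2=0.8$. These pairs are regular. The third row uses (3) with $w=2$. The last row is for $m$ sequences per cluster and omits the $o(1/m)$ term.

**Table 1:** Error exponents on the examples of [1]

| | different means | different variances |
|---|---|---|
| Bound of [1] | 0.0183 | 0.0032 |
| K-means with known $K$, simulated in [1] | 0.0683 | 0.0234 |
| Theorem 3.1, $m=3$ | 0.0797 | 0.0715 |
| Theorem 3.2(b), large $m$ | $0.125-0.071/m$ | $0.117-0.128/m$ |

The proved exponents at $m=3$ are more than four and twenty times the earlier bounds, and they exceed the simulated exponents of K-means. When only two adjacent distributions are present, Theorem 3.2(c) shows that the last row is optimal. The table compares exponents only. Our prefactor grows polynomially in $n$, so the bound of [1] can be smaller for short sequences.
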